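# Cooperative Bandit Learning with Arm-Access Constraints and Uncalibrated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative bandit algorithms pool the rewards of different agents, which presumes that all agents measure rewards from the same zero. Regret under arm-access constraints, however, involves only differences between arms of a single agent. We ask how much of the benefit of cooperation survives when the readings of each agent carry an unknown offset. Weight each edge of the agent–arm incidence graph by its suboptimality gap, and let $H$ be the sum of the inverse positive gaps in a minimum spanning forest. For Gaussian rewards, we prove that the optimal coefficient of $\log T$ in the network regret lies between $H$ and $2H$, for every access matrix and every strongly connected digraph. In particular, cooperation lowers this coefficient for uncalibrated agents if and only if the incidence graph has a cycle. We also design a ratio-consensus algorithm for $N$ agents whose regret at every horizon is at most a universal constant times $H\log(NT)$, plus a network term that depends on neither the gaps nor the horizon.

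**Keywords:** multi-armed bandits, directed graphs, arm-access constraints, calibration, effective resistance

## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses among arms with unknown mean rewards. Its regret is the reward lost by not always choosing the best arm. With unit-variance Gaussian rewards, ruling out an arm whose mean is $\Delta$ below the best costs about $(2/\Delta)\log T$ over $T$ rounds [1], [2]. Agents in a network can share this cost by exchanging statistics through consensus iterations [3], [4].

When agents can access only subsets of the arms, the gain depends on how these subsets overlap [5]–[8]. With full communication, an arm is cheapest to explore at the agent with the smallest gap for it, and an arm that is best for some agent is explored for free [6], [7]. Makridis and Charalambous [9] brought arm-access constraints to directed networks. Their algorithm, A2C-UCB, uses ratio consensus to track the pooled sample mean of each arm.

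These works assume that the readings of different agents are comparable, possibly after subtracting known terms [7]. Yet sensors have their own biases, and the delay of an offloaded task depends on the device as well as the server. Under partial access, such offsets can reverse the pooled ranking. Suppose that two arms have means $0.3$ and $0.2$, and that agent 1 can pull both. Agent 2 can pull only the second arm, and reads $0.6$ too high. Then the pooled mean of the worse arm is asymptotically at least $0.5$. The offset changes no agent's regret function, but it misleads agent 1. This raises our question: *what is the optimal network regret when the offsets are unknown, and how does it depend on the access matrix?*

The model is a linear contextual bandit with simultaneous plays. For centralized linear contextual bandits, the optimal coefficient of $\log T$ is the value of an optimization problem of Graves–Lai type, and it is attained asymptotically [10]–[13]. That theory does not evaluate the coefficient. The finite-time bounds that we know for that class scale with the dimension and the smallest gap, or carry additional terms polynomial in the inverse gaps. Semiparametric bandits [14] allow unknown offsets, but their bounds are likewise stated in terms of the dimension. The link between offset estimation and electrical networks is classical [15], [16].

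This paper answers the question through a combinatorial quantity $H$, defined in (3). Its contributions are the following.

- We prove that the optimal coefficient of $\log T$ lies in $[H,2H]$ (Theorem 2). The result allows any grouping of the agents into sensor types with a common offset. With one type, it recovers the coefficient of [6]. It also identifies the access matrices for which cooperation helps, and those for which calibration matters (Corollary 1).
- For uncalibrated agents, we give a distributed algorithm with regret $O(H\log(NT))$ plus an additive network term (Theorem 1), and a corresponding finite-horizon lower bound (Theorem 3). The quantity $H$ has fewer terms than there are arms, whereas the bounds of [9], summed over agents, have one term per suboptimal agent–arm pair.
- We show that the elliptical potential bound of linear bandits holds on graphs without its logarithmic factor (Lemma 2). This is what makes the constant in Theorem 1 universal.

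## 2 Preliminaries

### 2.1 Mathematical Notation

We write $\mathbf e_k$ for a coordinate vector, $L^+$ for a pseudoinverse, and $\log^+=\max(\log,0)$. Graphs may have parallel edges. A *spanning forest* consists of a spanning tree of each component, and its number of edges is the *rank* of the graph. The set of edges with exactly one end in $S$ is $\partial S$, and $x(\partial S)=\sum_{e\in\partial S}x_e$. For a function $v$ on the nodes, $\nabla_e v$ is its difference across the edge $e$.

Given conductances $x_e\ge0$, the effective resistance between nodes $a$ and $b$ is defined by

$$
\frac1{\operatorname{Res}(a,b)}=\min\Big\{\sum_e x_e(\nabla_ev)^2:\ v_a-v_b=1\Big\},\tag{1}
$$

with $\min\emptyset=\infty$. *Shorting* an edge adds the constraint $\nabla_ev=0$, which is the same as contracting it. Resistance is nonincreasing in each conductance, and it is divided by $s$ when all conductances are multiplied by $s$. We use three further standard facts [17].

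- **(Laplacian)** If $\operatorname{Res}(a,b)<\infty$, then $z=\mathbf e_a-\mathbf e_b$ is in the range of the weighted Laplacian $L$, and $\operatorname{Res}(a,b)=z^\top L^+z$.
- **(Thomson)** $\operatorname{Res}(a,b)$ is the least energy $\sum_e I_e^2/x_e$ of a unit flow $I$ from $a$ to $b$. The minimizing flow satisfies $|I_e|\le1$.
- **(Kirchhoff)** Weight a forest by the product of its conductances. In a connected network, $\operatorname{Res}(a,b)$ is the total weight of the two-tree forests that cover all nodes and separate $a$ from $b$, divided by the total weight of the spanning trees.

### 2.2 Network Model

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate once per round over a digraph $\mathcal G$. As in [9], agent $j$ assigns the weight $p_{ij}=1/(1+d_j^{\rm out})$ to itself and to each out-neighbor $i$. All other weights are zero, so $P=[p_{ij}]$ is column-stochastic.

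### 2.3 Problem Formulation

Agent $i$ can pull the arms in a nonempty set $\mathcal K_i\subseteq\{1,\dots,K\}$. The access matrix has $C_{ik}=1$ if $k\in\mathcal K_i$ and $C_{ik}=0$ otherwise. The generation mass of arm $k$ is $g^k=\sum_iC_{ik}\ge1$.

Each agent has a sensor type $\sigma(i)$, which it knows. In round $t$ it pulls an arm $a_i(t)=k\in\mathcal K_i$ and observes

$$
X_i^k(t)=\mu^k+\beta_{\sigma(i)}+\xi_i^k(t).\tag{2}
$$

The real parameters $\mu^k$ and $\beta_\sigma$ are unknown. The agents are *homogeneous* if there is one type, which is the setting of [9]. They are *uncalibrated* if all their types differ.

Let $k_i^\star$ be a best arm in $\mathcal K_i$, and let $\Delta_i^k=\mu^{k_i^\star}-\mu^k$. The individual and network regrets are

$$
R_i(T)=\sum_{t=1}^T\Delta_i^{a_i(t)},\qquad R(T)=\sum_{i\in\mathcal V}R_i(T).
$$

Policies may depend on $T$. A policy is *consistent* if, under standard Gaussian noise, $\mathbb E[R(T)]=o(T^a)$ for every $a>0$ and every $(\mu,\beta)$.

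### 2.4 The Access Graph

The *access graph* has one node for each arm and one for each sensor type. Every pair $e=(i,k)$ with $C_{ik}=1$ is an edge between $\sigma(i)$ and $k$, with weight $\Delta_e=\Delta_i^k$. Let $\mathcal A_0$ and $\mathcal A_+$ be the sets of edges with zero and positive gap. We orient the edges so that $\nabla_ev=v_k-v_{\sigma(i)}$. The mean reading on $e$ is then $\nabla_e\theta$, where $\theta=(\mu,-\beta)$.

Fix a minimum spanning forest of the access graph, and let $\mathcal F$ be the set of its edges with positive gap. Define

$$
H=\sum_{f\in\mathcal F}\frac1{\Delta_f}.\tag{3}
$$

We use Kruskal's property: for every $\lambda\ge0$, the forest edges of gap at most $\lambda$ form a spanning forest of the subgraph of all edges of gap at most $\lambda$. Hence $H$ does not depend on the chosen forest. Moreover, once $\mathcal A_0$ is contracted, $\mathcal F$ maximizes $\sum_f1/\Delta_f$ over all spanning forests.

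**Assumption 1.** The noises $\xi_i^k(t)$ are independent and satisfy $\mathbb E[e^{s\xi}]\le e^{s^2/2}$ for all real $s$.

**Assumption 2.** In the instance under study, each agent has a unique best arm.

**Assumption 3.** The digraph $\mathcal G$ is strongly connected. The agents know $N$, $K$, $T$, their own out-degrees, and an integer $\tau\ge1$ such that

$$
w_{ij}:=\frac{N[P^{2\tau}]_{ij}}{[P^{2\tau}\mathbf 1]_i}\in\Big[\frac23,\frac43\Big]\quad\text{for all } i,j.\tag{4}
$$

Assumption 1 covers rewards in $[0,1]$ as well as standard Gaussian noise. In Assumption 3, $P$ is primitive, so $w_{ij}\to1$ as $\tau\to\infty$. Since there are finitely many digraphs on $N$ nodes, a valid $\tau$ can be computed from $N$ alone. No agent initially knows the arm set of another.

## 3 Algorithm Development

We now design Cooperative Resistance Elimination (CRE) for uncalibrated agents and means in $[0,1]$. For simplicity, $T$ is even. Rounds are grouped into *slots* of two rounds, and slots into *stages* of $\tau$ slots.

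### 3.1 Local comparisons

An agent *compares* arms $k$ and $l$ by pulling both in one slot and subtracting the readings. The offset cancels, and the outcome is

$$
Y=b^\top\mu+\zeta,\qquad b=\mathbf e_k-\mathbf e_l,
$$

where $\zeta$ is sub-Gaussian with variance proxy $2$. Each agent is at some *level* $r\ge0$, and a comparison contributes $(bb^\top,bY)$ to the statistics of that level only. Keeping the levels separate is a device of Auer [18].

### 3.2 Distributed estimation of differences

The contributions of each stage are mixed during the next stage. The staging follows [4], and the mixing is ratio consensus [9], [19]. Agent $j$ initializes $z_j$ with the level-by-level sums of its contributions, and sets $y_j=1$. The network runs $2\tau$ iterations of

$$
z_i\leftarrow\sum_jp_{ij}z_j,\qquad y_i\leftarrow\sum_jp_{ij}y_j.\tag{5}
$$

Agent $i$ then adds $Nz_i/y_i$ to its totals. These totals have the form

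$$
\hat L_i^r=\sum_cw_{i,j(c)}\,b_cb_c^\top,\qquad \hat s_i^r=\sum_cw_{i,j(c)}\,b_cY_c.
$$

Here $c$ ranges over the level-$r$ comparisons mixed so far, and $j(c)$ is the agent that made $c$. A comparison made in slot $t$ is included by the start of slot $t+2\tau$.

The matrix $\hat L_i^r$ is the Laplacian of a network on the arms. We denote its resistances by $\widehat{\operatorname{Res}}{}_i^r$.

### 3.3 Distributed elimination in the arm-restricted setting

Each agent keeps a set $A_i$ of active arms and uses $p=\min A_i$ as a reference arm. It stays at level $r$ until every active arm is within resistance $\rho_r$ of $p$. The accuracy and resistance thresholds are

$$
\epsilon_r=2^{-r-3},\qquad \rho_r=\frac{3\cdot4^{-r}}{2^{11}\log(NT)}.
$$

**Algorithm 1: CRE (agent $i$).**

*Initialization:* $r=0$, $A_i=\mathcal K_i$, and all totals zero. In each slot:

1. While $|A_i|>1$ and $\widehat{\operatorname{Res}}{}_i^r(k,p)\le\rho_r$ for all $k\in A_i$, where $p=\min A_i$:
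   - set $\hat d^k=(\mathbf e_k-\mathbf e_p)^\top(\hat L_i^r)^+\hat s_i^r$ for $k\in A_i$;
   - keep in $A_i$ the arms with $\hat d^k\ge\max_{l\in A_i}\hat d^l-2\epsilon_r$;
   - increase $r$ by one.
2. If $|A_i|=1$, pull the remaining arm twice. Otherwise, compare $p$ with the smallest $k\in A_i$ such that $\widehat{\operatorname{Res}}{}_i^r(k,p)>\rho_r$.
3. Perform two iterations of (5). If the stage ends, update the totals and reinitialize $z_i$ and $y_i$.

**Remark 1.** Agents with identifiers can forward their contributions instead of mixing them. Then $w_{ij}=1$, and the analysis below applies whenever $2\tau$ is at least the diameter of $\mathcal G$.

## 4 Analysis

We first bound the regret of CRE, and then compare it with the best possible regret. Assumptions 1–3 hold throughout. In Sections 4.1–4.3, the agents are uncalibrated and $\mu\in[0,1]^K$.

### 4.1 Derivation of the Confidence Radius

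Least-squares estimates from adaptively chosen data are generally biased. In CRE, the data of a level are chosen without looking at the outcomes of that level.

**Lemma 1 (Confidence bound).** *With probability at least $1-\frac{2}{NT}\sum_kg^k$, the following holds at all times. Every agent $i$ has $k_i^\star\in A_i$, and if it is at level $r$, then $\Delta_i^k\le2^{-r}$ for all $k\in A_i$.*

*Proof.* For every level, draw in advance an independent table of comparison noises, indexed by agent, slot and pair of arms. Reading each comparison from the table of its level does not change the law of the process.

Suppose we know the slot at which each agent enters level $r$, and its active set at that time. The choices at level $r$ use only the matrices $\hat L_i^r$, which do not involve outcomes. Hence the whole schedule of level-$r$ comparisons is determined, as are the slots at which agents leave that level. The next active sets depend in addition on table $r$. By induction, the level-$r$ schedule is a function of the tables below $r$.

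Condition on those tables. Consider an estimate $\hat d^k$ computed when agent $i$ leaves level $r$, and write $b=\mathbf e_k-\mathbf e_p$ and $L=\hat L_i^r$. Since $b$ is in the range of $L$,

$$
\hat d^k-b^\top\mu=\sum_cw_{i,j(c)}\,(b^\top L^+b_c)\,\zeta_c .
$$

The coefficients are fixed and the noises are independent. By (4), the variance proxy of this sum is at most

$$
2\cdot\frac43\sum_cw_{i,j(c)}(b^\top L^+b_c)^2=\frac83\,b^\top L^+b\le\frac83\rho_r .
$$

The error therefore exceeds $\epsilon_r$ in absolute value with probability at most $2\exp\big(-3\epsilon_r^2/(16\rho_r)\big)=2(NT)^{-2}$.

The total conductance is at most $NT$, so an agent can leave level $r$ only if $\rho_r\ge1/(NT)$. At most $NT$ levels satisfy this. A union bound over these levels and the $\sum_kg^k$ agent–arm pairs gives the stated probability.

If all errors at level $r$ are at most $\epsilon_r$, the best arm is kept, and every kept arm has gap at most $4\epsilon_r=2^{-r-1}$. The claim at level $0$ holds because $\mu\in[0,1]^K$. ∎

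### 4.2 Counting the Comparisons

Next we bound how often an edge can be added to a graph across a large resistance. The usual potential is the determinant of the reduced Laplacian, which counts spanning trees. We count all forests instead.

**Lemma 2 (Forest potential).** *Let $0<\rho\le1$. Start from a graph without edges, and add $m$ edges of unit conductance one at a time. Suppose that, just before each edge is added, the resistance between its ends is at least $\rho$. If the final graph has rank at most $n$, then $m\le8n/\rho$.*

*Proof.* We may assume $m,n\ge1$. For a graph $G$, let

$$
Z(G)=\sum_{J}\rho^{|J|},
$$

where $J$ ranges over all acyclic sets of edges. Adding an edge between $a$ and $b$ increases $Z$ by $\rho Z_{\rm sep}$, where $Z_{\rm sep}$ is the contribution of the forests that do not connect $a$ to $b$.

We claim that $Z_{\rm sep}\ge Z(G)/2$. For a forest $J$, let $U$ be the union of the node sets of its trees through $a$ and through $b$. Group the forests by $U$ and by their edges outside $U$. Within a group:

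- the forests that connect $a$ to $b$ correspond to spanning trees of the induced graph $G[U]$;
- the others correspond to two-tree forests covering $U$ and separating $a$ from $b$, which have one edge fewer.

If $G[U]$ is disconnected, only the second kind occurs. Otherwise, by Kirchhoff's formula, the ratio of the second contribution to the first is

$$
\frac{\operatorname{Res}_{G[U]}(a,b)}{\rho}\ge\frac{\operatorname{Res}_G(a,b)}{\rho}\ge1 .
$$

This proves the claim. Since $Z=1$ initially, the final graph satisfies $Z\ge(1+\rho/2)^m\ge e^{0.4m\rho}$.

Put $u=m\rho/n$, and suppose $u\ge1$. Every forest has at most $n$ edges, so

$$
Z\le\sum_{j\le n}\frac{(m\rho)^j}{j!}\le u^n\sum_{j\le n}\frac{n^j}{j!}\le(eu)^n .
$$

Thus $0.4u\le1+\log u$, which fails for all $u\ge8$. ∎

**Remark 2.** The determinant argument loses a factor of order $\log(1/\rho)$. For general feature vectors, the logarithm in the elliptical potential bound is necessary [20]. A version of Lemma 2 with an unspecified constant can also be derived from the resistance clustering theorem of [21].

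Let $n_r$ be the number of edges $f\in\mathcal F$ with $\Delta_f\le2^{-r}$.

**Lemma 3 (Upper bound on comparisons).** *On the event of Lemma 1, the number of level-$r$ comparisons in the network is at most*

$$
2^{13}\,n_r4^r\log(NT)+2\tau\sum_kg^k .
$$

*Proof.* Consider the subgraph of the access graph formed by the edges of gap at most $2^{-r}$. The $N$ zero-gap edges form disjoint stars centered at arms, so all of them belong to the minimum spanning forest. By Kruskal's property, the subgraph has $(N+K)-(N+n_r)=K-n_r$ components, and each component contains an arm. By Lemma 1, a level-$r$ comparison joins two arms of the same component. The graph of level-$r$ comparisons on the $K$ arms therefore has rank at most $n_r$.

Order these comparisons by slot and then by agent. Call one *informative* if the resistance between its arms exceeds $\frac23\rho_r$ in the unit-conductance graph of all earlier level-$r$ comparisons. Deleting the other comparisons can only increase resistances. By Lemma 2, there are at most $12n_r/\rho_r=2^{13}n_r4^r\log(NT)$ informative comparisons.

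Suppose that agent $i$ makes a comparison of $k$ with $p$ in slot $t$ that is not informative. From slot $t+2\tau$ onward, its totals contain all comparisons preceding that one, with weights at least $2/3$. Hence $\widehat{\operatorname{Res}}{}_i^r(k,p)\le\rho_r$, and the agent no longer compares this pair at level $r$. The reference arm is fixed within a level, so each agent–arm pair accounts for at most $2\tau$ such comparisons. ∎

### 4.3 Regret Analysis of CRE

**Theorem 1.** *For uncalibrated agents and $\mu\in[0,1]^K$, CRE satisfies*

$$
\mathbb E[R(T)]\le2^{15}H\log(NT)+10\,\tau\sum_{k=1}^Kg^k .
$$

*The bound also holds with its first term replaced by $2^9\sqrt{KNT\log(NT)}$.*

*Proof.* Since $R(T)\le NT$, the failure of the event of Lemma 1 contributes at most $2\sum_kg^k$ to the expectation. On that event, an agent with one active arm has no regret, and a level-$r$ comparison costs at most $2^{1-r}$. Lemma 3 gives

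$$
R(T)\le2^{14}\log(NT)\sum_{r\ge0}n_r2^r+8\tau\sum_kg^k .
$$

The first bound follows from

$$
\sum_{r\ge0}n_r2^r=\sum_{f\in\mathcal F}\ \sum_{r\ge0:\,2^r\le1/\Delta_f}2^r\le2H .
$$

For the second bound, fix $\lambda>0$. Use $n_r\le K$ at the levels with $2^{-r}\ge\lambda$, and bound the cost of every pull at the other levels by $\lambda$. The first term becomes $2^{15}K\log(NT)/\lambda+NT\lambda$. Minimizing over $\lambda$ completes the proof. ∎

**Remark 3.** The offsets may also drift. Let $\beta_i(t)$ be any fixed sequences that change by at most $1$ per round. Ordering the two pulls of a comparison by a fair coin turns the drift into centered noise, in the spirit of [14], and raises the variance proxy from $2$ to $3$. With $\rho_r$ multiplied by $2/3$, the same proof gives Theorem 1 with its first term multiplied by $3/2$.

### 4.4 The Optimal Logarithmic Rate

From now on the sensor types are arbitrary and the noise is standard Gaussian. Let $x$ be a vector of conductances on $\mathcal A_+$. Write $\operatorname{Res}_x(e)$ for the resistance between the ends of $e$ when the edges of $\mathcal A_0$ are shorted. Define

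$$
c^\star=\min\Big\{\sum_{e\in\mathcal A_+}\Delta_ex_e:\ x\ge0,\ \operatorname{Res}_x(e)\le\frac{\Delta_e^2}{2}\ \text{ for all }e\in\mathcal A_+\Big\}.\tag{6}
$$

Let $\bar n_e$ be the expected number of pulls on edge $e$ under $\theta$. The divergence decomposition and the Bretagnolle–Huber inequality [2, Lemma 15.1 and Theorem 14.2] give, for every policy and every event $E$ determined by the joint history,

$$
\mathbb P_\theta(E)+\mathbb P_{\theta+sv}(E^c)\ge\frac12\exp\Big(-\frac{s^2}2\sum_e\bar n_e(\nabla_ev)^2\Big).\tag{7}
$$

The next lemma identifies (6) as the optimal rate. Its proof adapts the known arguments of [10], [11] to our model.

**Lemma 4 (Resistance program).** *Every consistent policy, even a centralized one, satisfies $\liminf_T\mathbb E[R(T)]/\log T\ge c^\star$. On every strongly connected digraph, one consistent distributed policy achieves $\mathbb E[R(T)]/\log T\to c^\star$ on all instances satisfying Assumption 2.*

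*Proof.* *Lower bound.* Suppose that the lower limit is finite. Choose a subsequence attaining it along which $\bar n_e/\log T\to x_e$ for all $e\in\mathcal A_+$. Fix $e=(i,k)\in\mathcal A_+$, a number $s>\Delta_e$, and a function $v$ with $\nabla_ev=1$ and $\nabla v=0$ on $\mathcal A_0$.

Under $\theta+sv$, arm $k$ is strictly better than $k_i^\star$. Let $E$ be the event that agent $i$ pulls $k_i^\star$ at most $T/2$ times. By consistency and Markov's inequality, the left side of (7) is $o(T^{a-1})$ for every $a>0$. Hence $\sum_{f\in\mathcal A_+}x_f(\nabla_fv)^2\ge2/s^2$. Letting $s\downarrow\Delta_e$ and using (1) shows that $x$ is feasible in (6).

*Attainability.* Put $\ell=\log T$ and $\eta=\ell^{-1/8}$. After each of the first two steps below, the agents forward all their data for $N$ rounds, so that they hold the same information.

1. Each agent pulls each of its arms $\lceil\sqrt\ell\rceil$ times. Its sample means give an empirical best arm $\hat k_i$ and empirical gaps $\hat\Delta_e$. All agents compute the least-norm solution $\hat x$ of (6) for these gaps.
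2. If some $\hat x_e>\ell$, the agents go to step 4. Otherwise they take $\lceil(1+\eta)\hat x_e\ell\rceil$ new samples on each empirically suboptimal edge, and $\lceil\ell^2\rceil$ on each edge $(i,\hat k_i)$. An agent that is waiting pulls $\hat k_i$.
3. Let $\operatorname{Res}'$ denote resistance with these sample counts as conductances. The least-squares estimate of $\mu^{\hat k_i}-\mu^k$ from the new samples is, given step 1, unbiased and Gaussian with variance $\operatorname{Res}'(k,\hat k_i)$. If it is at least $\sqrt{2\ell\operatorname{Res}'(k,\hat k_i)}$ for all $i$ and all $k\in\mathcal K_i\setminus\{\hat k_i\}$, each agent commits to $\hat k_i$.
4. Otherwise each agent runs UCB on its own, with regret $O(\ell)$ [2, Theorem 7.1].

The probability of committing to a suboptimal arm is $O(1/T)$, and steps 1 and 2 last $O(\ell^2)$ rounds. The policy is therefore consistent.

With probability $1-o(\ell^{-2})$, all sample means in step 1 are accurate to within $\ell^{-1/6}$. On this event, and for large $T$, we have $\hat k_i=k_i^\star$ and $\hat\Delta_e=(1+O(\ell^{-1/6}))\Delta_e$. Multiplying a solution of (6) by $1+O(\ell^{-1/6})$ makes it feasible for the empirical gaps. Thus $\sum_e\Delta_e\hat x_e\le c^\star+o(1)$, the vector $\hat x$ is bounded, and steps 1 and 2 cost at most $(c^\star+o(1))\ell$.

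For $e=(i,k)\in\mathcal A_+$, take the minimizing unit flow in the shorted network. Complete it to a flow from $k$ to $k_i^\star$ by bounded flows on $\mathcal A_0$. Thomson's principle gives

$$
\operatorname{Res}'(k,k_i^\star)\le\frac{\hat\Delta_e^2}{2(1+\eta)\ell}+O(\ell^{-2}).
$$

The threshold in step 3 is therefore at most $(1-\eta/3)\Delta_e$ for large $T$. The estimate has mean $\Delta_e$ and standard deviation $O(\ell^{-1/2})=o(\eta)$. Hence step 4 is reached with probability $o(1)$ and contributes $o(\ell)$. ∎

To evaluate (6), we need cuts that overlap little at each scale of the gaps.

**Lemma 5 (Forest cuts).** *For each $f\in\mathcal F$ and $0<\lambda<\Delta_f$, there is a node set $S_f(\lambda)$ whose boundary contains $f$ and consists of edges with gap greater than $\lambda$. These sets can be chosen so that, for all $x\ge0$,*

$$
\sum_{e\in\mathcal A_+}\Delta_ex_e\ \ge\ \frac12\sum_{f\in\mathcal F}\int_0^{\Delta_f}x\big(\partial S_f(\lambda)\big)\,d\lambda .
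$$

*Proof.* Contract all edges of gap at most $\lambda$, and call the resulting nodes clusters. By Kruskal's property, the edges of $\mathcal F$ with gap greater than $\lambda$ form a forest on the clusters. Root each of its trees by a fixed rule, and let $S_f(\lambda)$ be the cluster at the end of $f$ farther from the root.

Distinct edges receive disjoint clusters, and any edge lies on the boundary of at most two clusters. Therefore

$$
\sum_{f\in\mathcal F:\,\Delta_f>\lambda}x\big(\partial S_f(\lambda)\big)\le2\sum_{e:\,\Delta_e>\lambda}x_e .
$$

Integrating over $\lambda>0$ gives the result. ∎

**Theorem 2.** *For every access matrix, every assignment of sensor types, and every instance satisfying Assumption 2,*

$$
H\le c^\star\le2H .
$$

*Moreover, $c^\star=2H$ if the gap of every edge is at least the sum of the gaps on the path joining its ends in the minimum spanning forest.*

*Proof.* *Lower bound.* Let $x$ be feasible in (6). Suppose that $\partial S$ contains $f\in\mathcal A_+$ and no edge of $\mathcal A_0$. Taking $v=\pm\mathbf 1_S$ in (1) gives

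$$
x(\partial S)\ge\frac1{\operatorname{Res}_x(f)}\ge\frac2{\Delta_f^2}.\tag{8}
$$

Substituting (8) into Lemma 5 gives $\sum_e\Delta_ex_e\ge H$.

*Upper bound.* We use a weighted form of the optimal-design argument of Kiefer and Wolfowitz [22]. Contract $\mathcal A_0$ and discard the loops, whose constraints hold trivially. Let

$$
W(x)=\sum_J\prod_{e\in J}x_e,
$$

where $J$ ranges over the spanning forests of the contracted graph. The function

$$
\log W(x)-\frac12\sum_e\Delta_e^2x_e
$$

attains its maximum over $x\ge0$, at a point with $W(x)>0$. Kirchhoff's formula gives $\partial\log W/\partial x_e=\operatorname{Res}_x(e)$. At the maximizer, therefore, $\operatorname{Res}_x(e)\le\Delta_e^2/2$ for every $e$, with equality when $x_e>0$. In particular, $x$ is feasible.

Draw a spanning forest $J$ with probability $\prod_{e\in J}x_e/W(x)$. Then

$$
\mathbb P(e\in J)=x_e\,\frac{\partial\log W}{\partial x_e}=\frac{x_e\Delta_e^2}{2}.
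$$

Since $\mathcal F$ maximizes the sum of inverse gaps over spanning forests,

$$
c^\star\le\sum_e\Delta_ex_e=2\,\mathbb E\Big[\sum_{e\in J}\frac1{\Delta_e}\Big]\le2H.\tag{9}
$$

*Equality.* Removing $f\in\mathcal F$ splits its tree into two parts. An edge joins these parts exactly when its forest path contains $f$, and no edge of $\mathcal A_0$ does so. Multiply (8) for this cut by $\Delta_f$ and sum over $f$. For every feasible $x$, this gives

$$
2H\le\sum_{e\in\mathcal A_+}x_e\sum_{f\text{ on the path of }e}\Delta_f .
$$

Under the stated condition, the right side is at most $\sum_e\Delta_ex_e$. ∎

**Remark 4.** For homogeneous agents, the access graph is a star with parallel edges. The forest keeps the smallest gap at each arm, and the equality condition holds. Hence $c^\star$ is the sum of $2/\min_{i:\,C_{ik}=1}\Delta_i^k$ over the arms that are best for no agent, which is the coefficient found in [6]. For uncalibrated agents with a connected access graph, $H$ always has exactly $K-1$ terms, however many arms are best for some agent.

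**Corollary 1.**

1. *For uncalibrated agents, $c^\star$ is smaller than the coefficient $\sum_{e\in\mathcal A_+}2/\Delta_e$ of independent learning if and only if the access graph contains a cycle.*
2. *If any two arm sets are equal or disjoint, homogeneous and uncalibrated agents have the same $c^\star$. For every other access matrix, there are means in $[0,1]$ along which the homogeneous value stays bounded and the uncalibrated value tends to infinity.*

*Proof.* If the access graph is a forest, then $\mathcal F=\mathcal A_+$ and the equality condition holds. If it has a cycle, the minimum spanning forest omits an edge. That edge has positive gap, because $\mathcal A_0$ is acyclic. Hence $c^\star\le2H<\sum_{e\in\mathcal A_+}2/\Delta_e$. This proves the first part.

If the arm sets are pairwise equal or disjoint, then in both models $\mathcal F$ contains one edge per suboptimal arm, and the equality condition holds. Otherwise there are agents $i,j$ and arms $k\in\mathcal K_i\cap\mathcal K_j$ and $l\in\mathcal K_i\setminus\mathcal K_j$. Set $\mu^l=1$ and $\mu^k=1-\delta$, and fix distinct means in $[0,1/2]$ for the other arms. Let $\delta\downarrow0$. Each of $k$ and $l$ is best for some agent, so the homogeneous value stays bounded by Remark 4. For uncalibrated agents, the edge $(i,k)$ joins two different stars of $\mathcal A_0$ and has the smallest positive gap. Thus $c^\star\ge H\ge1/\delta$. ∎

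### 4.5 A Lower Bound at Finite Horizons

The same cuts show that $H$ governs the regret before the limit is reached.

**Theorem 3.** *Fix $T$ and $B>0$. Suppose that a policy satisfies $\mathbb E[R_i(T)]\le B$ for every agent on every Gaussian instance with gaps at most $3$. Then, on every Gaussian instance with $\mu\in[0,1]^K$ satisfying Assumption 2,*

$$
\mathbb E[R(T)]\ge\frac18\sum_{f\in\mathcal F}\frac1{\Delta_f}\log^+\frac{T\Delta_f}{12B}.
$$

*Proof.* Fix $f=(i,k)\in\mathcal F$ and $\lambda\in[\Delta_f/2,\Delta_f)$. Let $S=S_f(\lambda)$, and choose $v=\pm\mathbf 1_S$ with $\nabla_fv=1$. The instance $\theta'=\theta+2\Delta_fv$ has gaps at most $3$. Among the edges of agent $i$, it raises the means of those in $\partial S$ by $2\Delta_f$ and leaves the others unchanged.

Let $E$ be the event that agent $i$ uses edges of $\partial S$ in at least $T/2$ rounds. Under $\theta$, these edges have gap greater than $\Delta_f/2$. Under $\theta'$, the other edges of agent $i$ have gap at least $\Delta_f$. Markov's inequality gives

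$$
\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)\le\frac{6B}{T\Delta_f}.
$$

By (7), $\bar n(\partial S)\ge\frac1{2\Delta_f^2}\log^+\frac{T\Delta_f}{12B}$. Apply Lemma 5 with $x=\bar n$, keeping only $\lambda\in[\Delta_f/2,\Delta_f)$ in each integral. ∎

**Remark 5.** Suppose, for example, that $B\le T^{2/3}$, $N\le T$, and all gaps in $\mathcal F$ are at least $T^{-1/6}$. Once $T$ exceeds a universal constant, Theorem 3 matches the first term of Theorem 1 up to a universal factor.

## 5 Numerical Examples

We evaluate the coefficient $c^\star$ for unit-variance Gaussian noise. No simulation is involved.

First consider the task-offloading instance of [9], with $\mu=(0.9,0.8,0.6,0.5,0.3,0.2,0.1)$ and arm sets $\{1\},\{1\},\{2,3,4\},\{4,5,6\},\{6\},\{7\}$. The equality condition of Theorem 2 holds in the first three rows below.

| Setting | Gaps that are paid for | Coefficient of $\log T$ |
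|---|---|---|
| Homogeneous | $0.2,\ 0.2$ | $20$ |
| Only agents 3 and 4 share a type | $0.2,\ 0.2,\ 0.3$ | $80/3$ |
| Uncalibrated | $0.2,\ 0.2,\ 0.3,\ 0.3$ | $100/3$ |
| No communication | $0.2,\ 0.2,\ 0.3,\ 0.3$ | $100/3$ |

The agent–arm incidence graph is a forest, so here the entire asymptotic gain from cooperation is due to calibration.

Next take $m$ good arms, $m$ poor arms, and one uncalibrated agent for each good–poor pair, with all positive gaps in $[\Delta,2\Delta]$. Two agents share at most one arm, so by Corollary 1 no two of them gain by cooperating alone. For the whole network, however, $c^\star\le2(2m-1)/\Delta$, whereas independent learning costs at least $m^2/\Delta$. Cooperation gains a factor of at least $\sqrt N/4$.

Finally, $c^\star$ can be smaller than $2H$. Take $m=2$, with good means $0.60,0.65$ and poor means $0.10,0$. The contracted graph is a 4-cycle with gaps $0.50,0.55,0.60,0.65$. If the maximizer used in (9) put no conductance on the last edge, the resistance across that edge would be $(0.50^2+0.55^2+0.60^2)/2>0.65^2/2$, contradicting feasibility. The random forest thus contains that edge with positive probability, and the last inequality in (9) is strict.

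## 6 Conclusions and Future Work

We studied cooperative bandits with arm-access constraints when readings carry unknown offsets. A minimum spanning forest of the access graph determines the optimal logarithmic rate within a factor of two, and exactly in several natural cases. For uncalibrated agents, an algorithm based on ratio consensus attains this rate up to a universal constant at finite horizons, with the digraph entering only through an additive term.

We have not determined the smallest possible value of $c^\star/H$, which lies in $[1,2)$, and the constant in Theorem 1 is not optimized. CRE sends $O(K^2\log(NT))$ numbers per message and does not exploit shared sensor types. Shorter messages, a finite-time algorithm for partially calibrated agents, and unknown sensor gains are left for future work.
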